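# Context-Aware Local Differential Privacy with Quantum Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-aware local differential privacy (LDP) gives each pair of symbols its own privacy level. For block-structured privacy matrices, the sample complexity of distribution estimation is proportional to the number of pairs that must remain confusable. We ask whether this count still gives the answer when the privacy levels are Euclidean distances. The answer depends on what a report is made of. If users may encode their classical data in quantum states, the count is correct for every Euclidean privacy matrix in every dimension, up to a universal rescaling of the privacy budget. For classical reports it fails, even with interaction: in dimension $d$, pairs remain confusable up to distance $\Theta(\sqrt d)$ in the worst case. The largest quantum advantage in dimension $d$ is $e^{\Theta(d)}$, and it can be polynomial in the alphabet size. For some matrices, context saves only a constant factor classically and a factor $e^{\Theta(\sqrt d)}$ with quantum reports.

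## 1 Introduction

Acharya, Bonawitz, Kairouz, Ramage and Sun [1] replace the single parameter of LDP by a matrix $E=(\varepsilon_{x,z})$ of pairwise privacy levels. When only symbols in a common block need to be confused, they show that distribution estimation to accuracy $\alpha$ takes $\Theta(\sum_i k_i^2/(\alpha^2\varepsilon^2))$ users, where the $k_i$ are the block sizes. The numerator counts confusable pairs. Blocks are a coarse model of geometry, so it is natural to ask whether the same count governs matrices given by distances, such as those used for locations and word embeddings.

The same work characterizes its privacy guarantee by the error probabilities of tests between two symbols. This characterization makes sense for any physical report, including a quantum state, and it promises the user the same protection in each case. We show that the two points are connected: the count of confusable pairs extends to all Euclidean contexts with quantum reports, and does not with classical ones.

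### 1.1 Related work

Metric privacy was introduced in [2]. Its Euclidean form is used for locations [3], statistical estimation [4] and text [5], usually with multivariate Laplace noise. Optimal classical rates for distribution estimation appear in [6] for standard LDP and in [1] for the block-structured and high-low models.

Quantum reports of classical data have been studied under standard LDP. They do not help for binary data [7], but for larger alphabets they cannot always be simulated classically [8]. Nam, Park, Lee and Bae [9] obtain better testing exponents for alphabets of size 3 to 9, and Yoshida [10] finds optimal mechanisms at high privacy. These results concern matrices with equal off-diagonal entries. For such matrices, our lower bound shows that quantum reports improve distribution estimation by at most a constant factor.

We use several known ideas:

- Encoding vectors in anticommuting observables goes back to Tsirelson [11]; see also [12].
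- Gentle noisy counting is from Aaronson and Rothblum [13]. Its description as a random product rotation is from Sinha [14]. Our disturbance estimate is a variant of the quantum union bound [15].
- Our schemes use the exponential mechanism [16] and random Fourier features [17].
- Our classical lower bound combines the Fisher information method [18] with Marton's coupling [19].

The guarantees of [13, 14] give the same additive error for every observable. We need smaller errors for tests that rarely accept, and Proposition 2 supplies them.

### 1.2 Our contributions

We define a weighted count $\Phi_t(E)$ of pairs, in which a pair at distance $\varepsilon_{x,z}$ is discounted by $e^{-t\varepsilon_{x,z}}$. Theorem 1 shows that for every Euclidean $E$, the quantum sample complexity lies between $\Omega(\Phi_1/\alpha^2)$ and $O(\Phi_c/\alpha^2)$, where $c$ is an absolute constant. There is no dependence on the dimension, no logarithmic factor, and no regularity assumption on the point set.

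Classical reports achieve the same upper bound with $c/\sqrt d$ in place of $c$ (Theorem 2). A lower bound on grids, valid for fully interactive protocols, shows that this loss is necessary (Theorem 3). Corollary 1 collects the resulting separations.

### 1.3 Organization

Sections 2 and 3 give the background and the model. Section 4 treats quantum reports, and Section 5 treats classical reports. Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal X$ be an alphabet of size $k\ge2$, and let $e_x$ be the point mass at $x$. The letters $c,C$ denote positive absolute constants. We assume $0<\alpha\le 1/300$ throughout.

**Definition 1** (Context-aware LDP [1]). A channel $Q$ is $E$-LDP if $Q(S\mid x)\le e^{\varepsilon_{x,z}}Q(S\mid z)$ for all $x,z\in\mathcal X$ and all sets $S$ of outputs.

**Distribution estimation.** Each of $n$ users draws a symbol independently from an unknown $p$ and reports it through $Q$. Let $n_{\rm cl}(E,\alpha)$ be the least $n$ for which some $E$-LDP channel and estimator satisfy $\mathbb E\,d_{TV}(\hat p,p)\le\alpha$ for every $p$.

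**Quantum states.** A state is a positive semidefinite matrix of trace one. The fidelity $\mathsf F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ has three standard properties [20, Chapter 3]:

- It is multiplicative under tensor products.
- It equals the minimum of $\sum_y\sqrt{P(y)P'(y)}$ over measurements, where $P,P'$ are the outcome laws on $\rho,\sigma$.
- Every measurement satisfies $d_{TV}(P,P')\le\sqrt{1-\mathsf F(\rho,\sigma)^2}$.

**Anticommuting matrices.** Let $\mathsf X,\mathsf Z$ be the Pauli matrices. For $u\in\mathbb R^k$, put
$$\Gamma(u)=\sum_{j=1}^k u_j\,\mathsf Z^{\otimes(j-1)}\otimes\mathsf X\otimes I^{\otimes(k-j)}.$$
This matrix is Hermitian and traceless. It satisfies $\Gamma(u)^2=\|u\|^2I$ and $\operatorname{tr}\Gamma(u)\Gamma(u')=2^k\langle u,u'\rangle$.

## 3 Context-Aware LDP with Quantum Reports

**Definition 2.** A family of states $(\rho_x)_{x\in\mathcal X}$ is $E$-LDP if $\rho_x\preceq e^{\varepsilon_{x,z}}\rho_z$ for all $x,z$. Infinite entries impose no constraint.

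A user holding $x$ sends $\rho_x$, and the server measures all reports jointly. Users do not interact or share entanglement. We write $n_{\rm q}(E,\alpha)$ for the resulting sample complexity. Diagonal states recover Definition 1.

**Proposition 1** (Operational interpretation). *A family of states is $E$-LDP if and only if every measurement turns it into an $E$-LDP channel. In that case, the outcome of any joint measurement of the reports is $E$-LDP in each user's symbol, whatever the other users hold.*

*Proof.* We have $A\preceq B$ exactly when $\operatorname{tr}MA\le\operatorname{tr}MB$ for all $0\preceq M\preceq I$. Tensoring with the other reports preserves the order. ∎

Tensor products of positive matrices also preserve the order, so privacy matrices add under composition, as in [1].

**Euclidean matrices.** We call $E$ *Euclidean of dimension $d$* if $\mathcal X$ can be identified with a subset of $\mathbb R^d$ so that $\varepsilon_{x,z}=\|x-z\|_2$.

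**Definition 3** (Pair count). Let $E$ be symmetric, with zero diagonal and positive off-diagonal entries. Define
$$w_x=\max\Big\{1,\ \frac1{\min_{z\ne x}\varepsilon_{x,z}}\Big\},\qquad \Phi_t(E)=\sum_{x,z\in\mathcal X}w_xw_z\,e^{-t\varepsilon_{x,z}}.$$

For blocks of sizes $k_i\ge2$ and $0<\varepsilon,t\le1$, this is $\Theta(\sum_ik_i^2/\varepsilon^2)$.

## 4 Distribution Estimation with Quantum Reports

**Theorem 1.** *For every Euclidean matrix $E$, of any dimension,*
$$c\,\frac{\Phi_1(E)}{\alpha^2}\ \le\ n_{\rm q}(E,\alpha)\ \le\ C\,\frac{\Phi_c(E)}{\alpha^2}.$$
*The lower bound holds for every matrix in Definition 3, including those with infinite entries.*

Since $\Phi_c(E)\le\Phi_1(cE)$, the two bounds agree up to constant factors in $n$ and in the privacy budget. The lower bound also matches the classical rates for block-structured LDP [1] and standard LDP [6]. Quantum reports therefore give no more than a constant gain in those models.

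### 4.1 Achievability using filters and gentle counting

The block-structured scheme of [1] uses the block label to rule out most symbols, and biased signs to separate the rest. We replace the label by a state that can be tested against any candidate symbol.

**Definition 4.** A *filter* with acceptance $\beta\in(0,1]$ consists of an $(E/2)$-LDP family $(\sigma_x)$, projectors $\Pi_x$, and numbers $B_x>0$ such that, for every $z$,
$$\beta_z:=\operatorname{tr}\Pi_z\sigma_z\ge\beta,\qquad \sum_x\frac{w_x}{B_x}\operatorname{tr}\Pi_x\sigma_z\le1.\tag{1}$$
Its *cost* is $\Psi=\sum_xw_xB_x$.

**Privatization.** Put $\theta_x=1/(6w_x)$. A user holding $z$ sends $\sigma_z$ and a classical vector $h\in\{\pm1\}^{\mathcal X}$. The signs are independent, with $\mathbb Eh_x=\theta_x\mathbf 1\{x=z\}$. For $z\neq z'$, the likelihood ratio of $h$ is at most
$$\frac{1+\theta_z}{1-\theta_{z'}}\le e^{\theta_z+2\theta_{z'}}\le e^{\varepsilon_{z,z'}/2}.$$
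Hence the report is $E$-LDP.

**Estimation.** The projectors need not commute, so the server applies them weakly. Let $n\ge\Psi/\beta$, $\eta=\Psi/n$ and $v_x=\eta w_x/B_x$. By (1), $w_x/B_x\le1/\beta$, so $v_x\le1$. Number the symbols $1,\dots,k$ and mark every report active. For $x=1,\dots,k$, the server does the following.

1. Measure $T_x=\sum_{i\text{ active}}h_{i,x}\Pi_x^{(i)}$ with Gaussian noise of variance $s_x^2=1/(4v_x)$. The Kraus operator for outcome $W_x\in\mathbb R$ is $(2\pi s_x^2)^{-1/4}\exp(-(W_x-T_x)^2/(4s_x^2))$.
2. Measure each active report with Kraus operators $\sqrt{v_x}\,\Pi_x$ and $\sqrt{I-v_x\Pi_x}$. Deactivate it on the first outcome.

Step 2 prevents a disturbed report from adding noise to too many later tests. Put $\tilde p_x=W_x/(n\theta_x\beta_x)$, and let $\hat p$ be a distribution closest to $\tilde p$ in $\ell_1$.

**Proposition 2.** *For every $p$, this estimator satisfies $\mathbb E\,d_{TV}(\hat p,p)\le19\,\beta^{-3/2}\sqrt{\Psi/n}$.*

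The proof is in Appendix A.1. To build a filter, we first handle a single distance scale. Fix $\gamma=1/400$ and $a=\gamma^2/8$.

**Lemma 1.** *Let $D$ be a Euclidean metric of dimension $d$ on $\mathcal X$, and let $r\ge1$ be an integer. With $\Lambda=1$, there are a $\Lambda D$-LDP family $(\tau_x^r)$ and projectors $P_x^r$ such that*
$$\operatorname{tr}P_x^r\tau_x^r\ge\tfrac12,\qquad \operatorname{tr}P_x^r\tau_z^r\le e^{1-2ar}\quad\text{whenever }D(x,z)\ge r/3.$$
*With $\Lambda=\sqrt d$, the same holds with all matrices diagonal.*

The proof is in Appendix A.2. Sending all scales would exhaust the privacy budget, so each user privately selects one. Let $D=E/(2\Lambda+2)$ and define
$$S_x=\sum_yw_ye^{-aD(x,y)},\qquad Z_x=\sum_yw_ye^{-2aD(x,y)}.$$
A user holding $z$ prepares $\sigma_z$ in three steps.

1. Draw a center $y\in\mathcal X$ with probability $w_ye^{-2aD(z,y)}/Z_z$.
2. Draw a radius $r\in\{1,\dots,\lceil\max D\rceil\}$ with probability proportional to $e^{-2a|r-D(z,y)|}$.
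3. Output the classical pair $(y,r)$ together with $\tau_z^r$.

The test for $x$ is $\Pi_x=\bigoplus_{y,r}\mathbf 1\{D(x,y)\le r\}\,P_x^r$.

**Proposition 3.** *There are absolute constants $A,\beta>0$ such that this construction, with $B_x=AS_x$, is a filter with acceptance $\beta$. Its cost is $A\,\Phi_{a/(2\Lambda+2)}(E)$.*

The proof is in Appendix A.3. Propositions 2 and 3 with $\Lambda=1$ give the upper bound in Theorem 1.

### 4.2 Lower bound

Put $K_{x,z}=e^{-\varepsilon_{x,z}}$. The following claim, proved in Appendix B.1, identifies a hard distribution.

**Claim 1.** *There is a distribution $p^*$ such that the numbers $\kappa_x=(Kp^*)_x$ lie in $(0,1]$ and $\sum_xw_x\sqrt{\kappa_x}\ge\sqrt{\Phi_1(E)}$.*

Fix distinct symbols $x_0,x_1$. Give each $x$ a partner $\pi(x)\ne x$: a nearest neighbor if $w_x>1$, and one of $x_0,x_1$ otherwise. For a uniformly random subset $U\subseteq\mathcal X$, the set $I=\{x\in U:\pi(x)\notin U\}$ contains each symbol with probability $1/4$. We can therefore fix $I$ with
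$$I\cap\pi(I)=\emptyset,\qquad F_I:=\sum_{x\in I}w_x\sqrt{\kappa_x}\ge\tfrac14\sqrt{\Phi_1}.$$

Let $\lambda=10\alpha$ and $\Delta_x=\lambda w_x\sqrt{\kappa_x}/F_I$. For $\xi\in\{0,1\}^I$, define
$$p_\xi=(\tfrac12-\lambda)p^*+\tfrac14(e_{x_0}+e_{x_1})+\sum_{x\in I}\Delta_x\big(\xi_xe_x+(1-\xi_x)e_{\pi(x)}\big).$$

Suppose $\xi,\xi'$ differ only at $x$. Any measurement of one report gives an $E$-LDP channel $Q$. Let $P,P'$ be its output laws under $p_\xi,p_{\xi'}$. Then
$$P(y)\ge\tfrac14\kappa_xQ(y\mid x),\qquad P(y)\ge\tfrac14Q(y\mid x_j)\quad(j=0,1).$$
If $w_x>1$, privacy gives $|Q(y\mid x)-Q(y\mid\pi(x))|\le2Q(y\mid x)/w_x$. If $w_x=1$, we bound the squared difference by the sum of the two squares. In both cases,
$$\chi^2(P'\|P)=\Delta_x^2\sum_y\frac{(Q(y\mid x)-Q(y\mid\pi(x)))^2}{P(y)}\le\frac{16\Delta_x^2}{w_x^2\kappa_x}\le\frac{256\lambda^2}{\Phi_1}.$$

Since $\sum_y\sqrt{P(y)P'(y)}\ge1-\chi^2/2$, the two single-report states have fidelity at least $1-128\lambda^2/\Phi_1$. If $n\le\Phi_1/(1024\lambda^2)$, every joint measurement of $n$ reports then has outcome laws within total variation distance $1/2$.

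The two values of $p(x)$ differ by $\Delta_x$. So the expected error at $x$, averaged over $\xi$ and $\xi'$, is at least $\Delta_x/4$. Averaging over all $\xi$ and summing over $I$ gives $\mathbb E\,d_{TV}(\hat p,p_\xi)\ge\lambda/8>\alpha$. This completes the proof of Theorem 1. ∎

## 5 Distribution Estimation with Classical Reports

**Theorem 2.** *If $E$ is Euclidean of dimension $d$, then*
$$n_{\rm cl}(E,\alpha)\le\frac C{\alpha^2}\min\big\{\Phi_{c/\sqrt d}(E),\ e^{8d}\,\Phi_1(E)\big\}.$$

To see that the dimension must appear, take the grid $\mathcal X=\{1,\dots,L\}^d$ with $L\ge2$ and $\varepsilon_{x,z}=\varepsilon\|x-z\|_2$. Put
$$R=\varepsilon L\sqrt d,\qquad \bar\varepsilon=\min\{\varepsilon,1\},\qquad N=\frac{k^2}{\alpha^2\bar\varepsilon^2}.$$
Here $R$ bounds the diameter. For $\varepsilon\le1$, $N$ is the rate obtained by ignoring the context and using standard $\varepsilon$-LDP.

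**Theorem 3.** *On the grid, for $R\le d$,*
$$cNe^{-R}\le n_{\rm q}(E,\alpha)\le CNe^{-cR},$$
*whereas*
$$n_{\rm cl}(E,\alpha)\ge cN\exp\Big(-\frac{2R^2}{d}-2\Big(\frac{R^4}{L^2d}\Big)^{1/3}\Big).$$
*The last bound also holds for fully interactive classical protocols whose transcript is $E$-LDP in each user's symbol.*

The quantum bounds follow from Theorem 1 and the estimate
$$Ne^{-tR}\le\Phi_t(E)/\alpha^2\le Ne^{-tR/8}\qquad(0<t\le1),\tag{2}$$
which is proved in Appendix A.4.

**Corollary 1.** *As $d\to\infty$, uniformly in $\alpha$:*

1. *The supremum of $n_{\rm cl}/n_{\rm q}$ over Euclidean matrices of dimension $d$ is $e^{\Theta(d)}$. On the grid with $L=2$, the ratio can be $k^{\Omega(1)}$.*
2. *For $L=d$ and $\varepsilon=1/d$, we have $n_{\rm cl}=\Theta(N)$ and $n_{\rm q}=e^{-\Theta(\sqrt d)}N$.*
3. *The rate $c/\sqrt d$ in Theorem 2 cannot be replaced by any rate of larger order.*

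*Proof.* For part 1, take $R=\delta d$. By Theorem 3, the logarithm of the ratio is at least $(c\delta-2\delta^2-2\delta^{4/3})d-C$. This is $\Omega(d)$ for a small constant $\delta$ and any $L\ge2$. When $L=2$, we have $k=2^d$. Theorems 1 and 2 bound the ratio by $Ce^{8d}$.

For part 2, $R=\sqrt d$, so the exponential factor in the classical lower bound is at least $e^{-4}$. Standard $\varepsilon$-LDP gives the matching classical upper bound.

For part 3, (2) gives $\Phi_t/\alpha^2=o(N)$ on the grid of part 2 whenever $t\sqrt d\to\infty$. ∎

### 5.1 Achievability using diagonal filters

If a filter is diagonal, the reports in Section 4.1 are classical and the server's measurement is a randomized function of them. Propositions 2 and 3 with $\Lambda=\sqrt d$ thus give the first bound in Theorem 2.

For the second bound, a user holding $z$ draws $Y\in\mathbb R^d$ with density proportional to $e^{-\|Y-z\|/2}$. The filter outputs the set $V=\{x\in\mathcal X:\|x-Y\|\le4d\}$, and the test for $x$ is whether $x\in V$. This is $(E/2)$-LDP. Since $\mathbb E\|Y-z\|=2d$, the acceptance is at least $1/2$.

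Take $B_x=e^{8d}\sum_yw_ye^{-\varepsilon_{x,y}}$. For $x\in V$ we have $B_x\ge\sum_{y\in V}w_y$, so (1) holds. The cost is $e^{8d}\Phi_1(E)$, and Proposition 2 applies. ∎

### 5.2 Lower bound

The obstruction is concentration of measure. Let $u$ be uniform on the grid, and let $M$ be the supremum of $\mathbb E_uq^2/(\mathbb E_uq)^2$ over positive functions with $q(x)\le e^{\varepsilon_{x,z}}q(z)$ for all $x,z$. Appendix B.2 proves the following.

**Claim 2.** $\log M\le 2R^2/d+2\big(R^4/(L^2d)\big)^{1/3}$.

Choose $m\ge k/3$ disjoint pairs $(x_j,x_j')$ of adjacent grid points. Let $\lambda=150\alpha\le1/2$. For $\vartheta\in[-1,1]^m$, put
$$p_\vartheta=u+\frac\lambda k\sum_j\vartheta_j(e_{x_j}-e_{x'_j}),$$
so that $p_\vartheta\ge u/2$.

In an interactive protocol, include the public randomness in the transcript $y$. Given inputs $z_1,\dots,z_n$, its likelihood factors as $g(y)\prod_iq_{i,y}(z_i)$. For every possible transcript, privacy implies that each $q_{i,y}$ satisfies the constraints defining $M$. The score for $\vartheta_j$ is $\sum_is_{ij}$, where
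$$s_{ij}=\frac\lambda k\cdot\frac{q_{i,y}(x_j)-q_{i,y}(x_j')}{\mathbb E_{p_\vartheta}q_{i,y}}.$$

For $i\ne i'$, the expectation $\mathbb E\,s_{ij}s_{i'j}$ is $(\lambda/k)^2$ times an alternating sum of four total probabilities. These arise by fixing the inputs of users $i,i'$ in $\{x_j,x'_j\}$. The sum is $1-1-1+1=0$.

Also, $|q(x_j)-q(x_j')|\le\bar\varepsilon\max\{q(x_j),q(x_j')\}$ for each $q=q_{i,y}$. The Fisher informations $J_j$ therefore satisfy
$$\frac1m\sum_jJ_j(\vartheta)=\frac1m\sum_i\mathbb E\sum_js_{ij}^2\le\frac{12n\lambda^2\bar\varepsilon^2M}{k^2}.$$

Suppose the right side is at most 1. Draw the $\vartheta_j$ independently with density $\cos^2(\pi\vartheta_j/2)$. For this prior, the van Trees inequality [21] states that any estimator satisfies
$$\mathbb E(\hat\vartheta_j-\vartheta_j)^2\ge\frac1{\mathbb EJ_j+\pi^2}.$$
By convexity, the average over $j$ is at least $1/11$. Let $\hat\vartheta_j$ be $(k\hat p(x_j)-1)/\lambda$, clipped to $[-1,1]$. Then
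$$\mathbb E\,d_{TV}(\hat p,p_\vartheta)\ge\frac\lambda{4k}\sum_j\mathbb E(\hat\vartheta_j-\vartheta_j)^2\ge\frac\lambda{132}>\alpha.$$
Thus accuracy $\alpha$ requires $n\ge cN/M$. Claim 2 completes the proof of Theorem 3. ∎

## 6 Conclusion

With quantum reports, the number of confusable pairs governs distribution estimation in every Euclidean context. With classical reports, it does so in bounded dimension but not in general. The gain is therefore bounded for planar locations and can be large for high-dimensional embeddings.

Theorem 1 loses a constant factor in the privacy budget, which in high dimension can be more than a constant factor in $n$. The exponent in our polynomial separation is small and has not been optimized. The scheme also uses long reports and quantum memory at the server. Finding the best exponent, reducing these resources, and treating asymmetric matrices remain open.

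## A Upper Bound Proofs

### A.1 Proof of Proposition 2

**The law of $W_x$.** The expected $\ell_1$ error depends only on the marginal law of each $W_x$. The procedure does not use earlier Gaussian outcomes, so we may average over them.

Averaging over $W_y$ multiplies the block of the state between eigenvalues $t,t'$ of $T_y$ by $e^{-(t-t')^2/(8s_y^2)}$. This is the same as conjugating by $e^{\mathbf i g_yT_y}$ with $g_y\sim\mathcal N(0,v_y)$, which is a product unitary across users. Conditionally on the independent variables $g=(g_y)$, the users are therefore independent and identically distributed.

Consider a user with symbol $z$ and signs $h$, and let $\psi$ be a unit vector purifying $\sigma_z$. The unnormalized vector describing the report while it is active evolves by
$$\phi_1=\psi,\qquad \phi_{y+1}=\big(I-\Pi_y+\sqrt{1-v_y}\,e^{\mathbf i g_yh_y}\Pi_y\big)\phi_y.$$
Thus $W_x$ has the law of $\sum_ih_{i,x}b_{i,x}+\mathcal N(0,s_x^2)$. Given $g$ and the symbol and signs of user $i$, the variable $b_{i,x}$ is Bernoulli with mean $\|\Pi_x\phi_x\|^2$.

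**Disturbance.** For fixed $z,h$, we show that
$$\mathbb E_g\|\phi_x-\psi\|^2\le4\eta\ \text{ for all }x,\qquad \sum_xv_x\,\mathbb E_g\|\Pi_x\phi_x\|^2\le4\eta.\tag{3}$$
Let $m_y=\mathbb E_g\phi_y$. Then $m_{y+1}=(I-\ell_y\Pi_y)m_y$, where
$$\ell_y=1-\sqrt{1-v_y}\,e^{-v_y/2}\in[0,v_y].$$
It follows that $\ell_y\|\Pi_ym_y\|^2\le\|m_y\|^2-\|m_{y+1}\|^2$. By (1), we also have $\sum_y\ell_y\|\Pi_y\psi\|^2\le\eta$.

For $x\le k+1$, put $\delta=1-\operatorname{Re}\langle\psi,m_x\rangle\ge0$. Expanding $\|m_x-\psi\|^2\ge0$ gives $1-\|m_x\|^2\le2\delta$. By Cauchy–Schwarz,
$$\delta=\sum_{y<x}\ell_y\operatorname{Re}\langle\Pi_y\psi,\Pi_ym_y\rangle\le\sqrt{\eta(1-\|m_x\|^2)}\le\sqrt{2\eta\delta}.$$
Hence $\delta\le2\eta$. Since $\|\phi_x\|\le1$, the first part of (3) follows. For the second part, use $v_y\|\Pi_y\phi_y\|^2=\|\phi_y\|^2-\|\phi_{y+1}\|^2$. The sum telescopes to
$$1-\mathbb E_g\|\phi_{k+1}\|^2\le1-\|m_{k+1}\|^2\le4\eta.$$

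**Bias.** Given $z$, the sign $h_x$ is independent of the signs on which $\phi_x$ depends. It has mean zero unless $z=x$. Hence
$$\mathbb E[\tilde p_x\mid g]=p_x\frac{\beta_x(g)}{\beta_x},\qquad \beta_x(g)=\mathbb E\big[\|\Pi_x\phi_x\|^2\mid g,\ z=x\big].$$
By (3), $\mathbb E|\beta_x(g)-\beta_x|\le2\,\mathbb E\|\phi_x-\psi\|\le4\sqrt\eta$. The conditional biases contribute at most $4\sqrt\eta/\beta$ to the expected $\ell_1$ error.

**Variance.** Let $\mu_x=\mathbb E\,b_{1,x}$. Then $\mathbb E\operatorname{Var}(W_x\mid g)\le n\mu_x+s_x^2$, and (3) gives $\sum_xw_x\mu_x/B_x\le4$. By Cauchy–Schwarz,
$$\sum_xw_x\sqrt{\mu_x/n}\le2\sqrt\eta.$$
Since $w_xB_x\ge\beta w_x^2\ge\beta$, we also have
$$\sum_x\frac{w_xs_x}n=\frac1{2n\sqrt\eta}\sum_x\sqrt{w_xB_x}\le\frac{\Psi}{2n\sqrt{\eta\beta}}=\frac{\sqrt\eta}{2\sqrt\beta}.$$
Combining these bounds,
$$\mathbb E\|\tilde p-p\|_1\le\frac{4\sqrt\eta}\beta+\frac6\beta\Big(2\sqrt\eta+\frac{\sqrt\eta}{2\sqrt\beta}\Big)\le19\beta^{-3/2}\sqrt\eta.$$
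Finally, $d_{TV}(\hat p,p)\le\|\tilde p-p\|_1$ by the choice of $\hat p$. ∎

### A.2 Proof of Lemma 1

Identify $\mathcal X$ with points of $\mathbb R^d$ realizing $D$. Each construction sends $r$ independent copies of a simple report.

**Quantum construction.** The Gaussian kernel is positive semidefinite, so there are unit vectors $u_x\in\mathbb R^k$ with $\langle u_x,u_z\rangle=e^{-D(x,z)^2/(2r^2)}$. They satisfy $\|u_x-u_z\|\le D(x,z)/r$. Put
$$\omega_x=2^{-k}\big(I+\tfrac12\Gamma(u_x)\big),\qquad \tau_x^r=\omega_x^{\otimes r}.$$
Since $\omega_z\succeq2^{-k-1}I$,
$$\omega_x-\omega_z\preceq2^{-k-1}\|u_x-u_z\|\,I\preceq\frac{D(x,z)}r\,\omega_z.$$
Hence $(\tau_x^r)$ is $D$-LDP.

To test $x$, measure $\Gamma(u_x)$ on each copy. On input $z$, the outcomes are independent signs with mean $\frac12\langle u_x,u_z\rangle$. This mean equals $\mu=\frac12$ when $z=x$. It is at most $\frac12e^{-1/18}\le\mu-\gamma$ when $D(x,z)\ge r/3$.

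**Classical construction.** We use the elementary bound $|\sin t/t|\le(1+t^2/3)^{-1/2}$. If $s$ is uniform on $[-1,1]^d$ and $D(x,z)\ge r/3$, it gives
$$\mathbb E\cos\frac{\langle s,x-z\rangle}{r}\le\Big(1+\frac{D(x,z)^2}{3r^2}\Big)^{-1/2}<0.99.$$
There are finitely many pairs, so the bound $0.99$ still holds when $s$ is uniform on a sufficiently fine finite grid in the cube.

Draw such an $s$ and a uniform $\varphi\in\{0,\pi/2\}$, and let $f(x)=\cos(\langle s,x\rangle/r+\varphi)$. On input $z$, report $(s,\varphi,b)$, where $b$ is a sign with mean $f(z)/2$. Likelihood ratios are at most
$$1+|f(x)-f(z)|\le e^{\sqrt d\,D(x,z)/r},$$
so $r$ copies are $\sqrt d\,D$-LDP.

To test $x$, compute $bf(x)\in[-1,1]$ on each copy. Its mean is $\frac14\mathbb E\cos(\langle s,x-z\rangle/r)$. This equals $\mu=\frac14$ when $z=x$, and is at most $\mu-\gamma$ when $D(x,z)\ge r/3$.

**The test.** In both cases, $P_x^r$ accepts if the $r$ outcomes sum to at least $r\mu-\sqrt{2r}$. On input $x$, it accepts with probability at least $1/2$ by Chebyshev's inequality. If $D(x,z)\ge r/3$, Hoeffding's inequality bounds the acceptance probability by
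$$\exp\Big(-\frac{(\gamma r-\sqrt{2r})_+^2}{2r}\Big)\le e^{1-\gamma^2r/4}=e^{1-2ar}.\qquad∎$$

### A.3 Proof of Proposition 3

**Privacy.** Changing $z$ to $z'$ changes each sampling weight, and each normalizing sum, by a factor of at most $e^{2aD(z,z')}$. Each of the two classical draws is thus $4aD$-LDP. Applying Lemma 1 in each block $(y,r)$ gives the total $(8a+\Lambda)D\le E/2$.

**Acceptance.** The normalizing sum for the radius lies between $e^{-2a}$ and $2/(1-e^{-2a})$. So $r=\max\{1,\lceil D(z,y)\rceil\}$ is drawn with probability at least an absolute constant. For this radius, $\Pi_z$ accepts with probability at least $1/2$.

**False positives.** The same bounds on the normalizing sum give $\mathbb E[e^{ar}\mid y]\le Ce^{aD(z,y)}$. Averaging over $y$,
$$\mathbb E\,e^{ar}\le C\,S_z/Z_z.\tag{4}$$
Given $(y,r)$, Lemma 1 shows that
$$\sum_{x:\,D(x,y)\le r}\frac{w_x}{S_x}\operatorname{tr}P_x^r\tau_z^r\ \le\sum_{x:\,D(x,z)<r/3}\frac{w_x}{S_x}\ +\ e^{1-2ar}\sum_{x:\,D(x,y)\le r}\frac{w_x}{S_x}.$$

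In the first sum on the right, $S_x\ge e^{-ar/3}S_z$, and the weights $w_x$ total at most $e^{2ar/3}Z_z$. This sum is therefore at most $e^{ar}Z_z/S_z$.

In the second sum, each $S_x$ is at least $e^{-2ar}$ times the total weight of the ball of radius $r$ around $y$. The second term is therefore at most $e$.

Taking expectations and using (4),
$$\sum_x\frac{w_x}{S_x}\operatorname{tr}\Pi_x\sigma_z\le C+e=:A.$$
This proves (1) with $B_x=AS_x$. The cost is $A\sum_xw_xS_x=A\,\Phi_{a/(2\Lambda+2)}(E)$. ∎

### A.4 Proof of (2)

For independent uniform grid points $X,X'$, we have $\Phi_t/\alpha^2=N\,\mathbb Ee^{-t\varepsilon\|X-X'\|_2}$. The lower bound follows from $\varepsilon\|X-X'\|_2\le R$.

For the upper bound, let $V=|X_1-X_1'|/L\in[0,1]$. Its mean is $(L^2-1)/(3L^2)\ge1/4$. Using $\|\cdot\|_2\ge\|\cdot\|_1/\sqrt d$, and $e^{-s}\le1-s/2$ on $[0,1]$, we get
$$\mathbb Ee^{-t\varepsilon\|X-X'\|_2}\le\big(\mathbb Ee^{-tRV/d}\big)^d\le\Big(1-\frac{tR}{8d}\Big)^d\le e^{-tR/8}.\qquad∎$$

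## B Lower Bound Proofs

### B.1 Proof of Claim 1

Let $p^*$ maximize $\sum_xw_x\sqrt{(Kp)_x}$ over distributions, and let $F$ be the maximum. Every $\kappa_x$ is positive, because $K_{x,x}=1$ and the square root has infinite derivative at zero.

Put $b_x=w_x/\sqrt{\kappa_x}$. Optimality in the direction $e_z-p^*$ gives $\sum_xK_{x,z}b_x\le F$ for every $z$. By the AM–GM inequality and the symmetry of $K$,
$$\Phi_1=\sum_{x,z}K_{x,z}b_xb_z\sqrt{\kappa_x\kappa_z}\le\sum_{x,z}K_{x,z}b_xb_z\kappa_z\le F\sum_zb_z\kappa_z=F^2.\qquad∎$$

### B.2 Proof of Claim 2

First consider a law on $\{1,\dots,L\}$ with relative entropy $h$ from the uniform law. By Pinsker's inequality, the two distribution functions differ by at most $\sqrt h$. Their monotone coupling therefore satisfies $|X-X'|\le L\sqrt h+1$ and $\mathbb E|X-X'|\le L\sqrt h$. Hence
$$\mathbb E|X-X'|^2\le L^2h+L\sqrt h.$$

Now let $\nu$ be a law on the grid with $H=\mathrm{KL}(\nu\|u)$. Couple $X\sim\nu$ with $X'\sim u$ one coordinate at a time, applying the preceding coupling to the conditional laws. The chain rule for relative entropy and Jensen's inequality give
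$$\mathbb E\|X-X'\|_2^2\le L^2H+L\sqrt{dH}.$$

Write an admissible function as $q=e^f$, so that $f$ is $\varepsilon$-Lipschitz. Take $\nu\propto e^{2f}$. By Jensen's inequality and the coupling,
$$\log\frac{\mathbb E_uq^2}{(\mathbb E_uq)^2}\le\log\mathbb E_ue^{2f}-2\mathbb E_uf=2(\mathbb E_\nu f-\mathbb E_uf)-H\le2\varepsilon L\sqrt H+2\varepsilon(L^2dH)^{1/4}-H.$$
For every $H\ge0$,
$$2\varepsilon L\sqrt H-\frac H2\le2\varepsilon^2L^2,\qquad 2\varepsilon(L^2dH)^{1/4}-\frac H2\le\frac32(\varepsilon^4L^2d)^{1/3}.$$
Substituting $\varepsilon=R/(L\sqrt d)$ proves the claim. ∎
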